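# Simultaneous Minimization of Convex Functions and the Dual of the Least Slope Formula

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $E$ be a nonzero real Banach space, and let $g:E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. The *least slope formula* says that the greatest rate of descent of $g$ at a point, if finite, is the smallest norm of a subgradient there [14]. In [15], Simons asked which results on subdifferentials survive an exchange of $(E,g)$ with $(E^*,g^*)$ when points of $E^{**}$ are not allowed. Writing $L^*(q^*)$ for the greatest rate of descent of $g^*$ at $q^*$, the dual of the least slope formula is

$$L^*(q^*)=\inf\{\|x\|:x\in E,\ q^*\in\partial g(x)\}.\tag{1.1}$$

The dual of the usual formula for directional derivatives is

$$\mathrm d^+g^*(q^*)(v^*)=\sup\{\langle x,v^*\rangle:x\in E,\ q^*\in\partial g(x)\}.\tag{1.2}$$

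Formula (1.1) is the one dual statement that is refuted in [15]. Remark 4.9 of that paper uses James's theorem to make it fail at a point in each nonreflexive space. We ask for the corresponding Bishop–Phelps theorem: does (1.1) hold on a dense subset of $\operatorname{int}\operatorname{dom}g^*$?

If the infimum is required to be attained, for every $g$ and every equivalent norm, the answer is yes exactly when $E$ has the Radon–Nikodým property (Theorem 6.3). For (1.1) as it stands, the answer is yes far beyond that class. We prove it when $E$ is isomorphic to any of the following:

- **(A)** a space with the convex point of continuity property;
- **(B)** a closed subspace of an order continuous Banach lattice, provided that the subspace contains no copy of $c_0$;
- **(C)** a closed subspace of an L-embedded space.

This covers $L_1$, spaces of measures, preduals of von Neumann algebras, and all Banach lattices not containing $c_0$. On the other hand, if $E$ contains $c_0$ then, after renorming, (1.1) can fail at *every* point (Theorem 6.1). So, for Banach lattices, $c_0$ is the only obstruction (Corollary 6.2).

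Simons derived his dual results from a principle of simultaneous *almost* minimization. Ours come from a principle of simultaneous *exact* minimization, which is the main result of the paper (Theorem 5.1). Its geometric form is this:

> *In each of the spaces (A)–(C), given countably many nonempty bounded closed convex sets, the functionals that attain their supremum on all of them are dense in $E^*$.*

For one set, this is the Bishop–Phelps theorem [2]. Under the Radon–Nikodým property it follows from Baire's theorem, since the strongly exposing functionals of each set are residual [4]. In that case Stegall's variational principle [16] also gives (1.1) and (1.2) on a dense set. This route is closed in $L_1[0,1]$, where the norm attaining functionals are already meager [4, Section 3.5].

For two sets, the statement is tied to the problem of *antiproximinal* sets, surveyed in [5]. Edelstein and Thompson [8] found two bounded closed convex bodies in $c_0$ without a common nonzero support functional. Borwein, Jiménez-Sevilla and Moreno [3] showed that there are no antiproximinal norms in spaces of class (A). Theirs is the closest earlier result that we know, and our treatment of (A) is a development of it. The main novelty lies in (B) and (C), where there may be no points of weak-to-norm continuity. We know of no earlier result for $L_1[0,1]$, even for two sets. In particular, we find that no equivalent norm on $L_1[0,1]$ admits a bounded closed convex antiproximinal set (Corollary 5.3).

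Section 3 reduces simultaneous minimization to the existence of certain points of convex sets, and Section 4 finds these points. Section 5 contains the dual results. Section 6 contains the converses and an open problem.

## 2. Preliminaries

**Notation 2.1.** We write $B_X$ for the closed unit ball of a Banach space $X$, and $d_C$ for the distance function of a set $C$. A "copy" of $c_0$ is an isomorphic copy. Let $\Gamma(E)$ be the set of proper convex lower semicontinuous functions on $E$. For $g\in\Gamma(E)$, $q^*\in E^*$ and $\eta\ge0$, put

$$\Omega_g:=\operatorname{int}\operatorname{dom}g^*,\qquad M_\eta(g,q^*):=\{x\in E:g(x)+g^*(q^*)\le\langle x,q^*\rangle+\eta\}.$$

Thus $M_0(g,q^*)=\{x:q^*\in\partial g(x)\}$ is the set of minimizers of $g-q^*$. If $\operatorname{dom}g$ is bounded, then $\Omega_g=E^*$. We use the conventions $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$.

Let $q^*\in\Omega_g$. Then $g^*$ is continuous at $q^*$, so $g^*\le c$ on $q^*+rB_{E^*}$ for some $r>0$ and $c\in\mathbb R$. Hence

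$$g(x)-\langle x,q^*\rangle\ge r\|x\|-c\qquad(x\in E).\tag{2.1}$$

In particular, $M_\eta(g,q^*)$ is nonempty, bounded, closed and convex for $\eta>0$. The one-sided directional derivative of $g^*$ is denoted by $\mathrm d^+g^*$, and

$$L^*(q^*):=\sup_{y^*\ne q^*}\frac{(g^*(q^*)-g^*(y^*))\vee0}{\|q^*-y^*\|}=\sup_{\|v^*\|\le1}\big(-\mathrm d^+g^*(q^*)(v^*)\big).$$

The following lemma is standard; compare [15, Theorem 5.1]. It shows that (1.1) and (1.2) ask whether almost minimizers can be replaced by exact ones.

**Lemma 2.2.** *Let $g\in\Gamma(E)$, $q^*\in\Omega_g$, $v^*\in E^*$ and $M_\eta:=M_\eta(g,q^*)$. Then*

$$\mathrm d^+g^*(q^*)(v^*)=\lim_{\eta\to0+}\sup_{M_\eta}v^*\qquad\text{and}\qquad L^*(q^*)=\lim_{\eta\to0+}\inf_{M_\eta}\|\cdot\|.$$

*Both quantities are finite.*

**Proof.** If $x\in M_\eta$ and $t>0$, then $g^*(q^*+tv^*)-g^*(q^*)\ge t\langle x,v^*\rangle-\eta$. This gives "$\ge$" in the first formula.

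For small $t>0$, choose $x_t\in M_{t^2}(g,q^*+tv^*)$. Then

$$-g^*(q^*)\le g(x_t)-\langle x_t,q^*\rangle\le t\langle x_t,v^*\rangle+t^2-g^*(q^*+tv^*).$$

By (2.1), $x_t$ remains bounded as $t\to0$. So, for each $\eta>0$, $x_t\in M_\eta$ for all small $t$. The outer inequality gives $g^*(q^*+tv^*)-g^*(q^*)\le t\langle x_t,v^*\rangle+t^2$, and "$\le$" follows.

Finally, the first formula and the separation theorem give

$$L^*(q^*)=\sup_{\eta>0}\ \sup_{\|v^*\|\le1}\ \inf_{M_\eta}(-v^*)=\sup_{\eta>0}\ \inf_{M_\eta}\|\cdot\|.$$

Both limits are finite because $M_1$ is bounded. □

## 3. The simultaneous minimization of convex functions

A functional attains its supremum on a sum of sets exactly when it does so on each summand. However, the Bishop–Phelps theorem applies only to the closure of the sum. We isolate points of the closure that can still be decomposed.

**Definition 3.1.** Let $C$ be a closed convex subset of a Banach space $X$. We call $x\in C$ a *splitting point* of $C$ if $\bigcap_nA_n\neq\emptyset$ whenever $A_1\supset A_2\supset\cdots$ are nonempty bounded closed convex subsets of $X$ such that

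$$\delta_n:=\sup\{d_C(x+a-a'):a,a'\in A_n\}\to0.\tag{3.1}$$

We say that $X$ has the *splitting property* if, for every bounded closed convex $C\subset X$, every open half-space that meets $C$ contains a splitting point of $C$.

This property is invariant under isomorphism. By the Hahn–Banach theorem, it passes to closed subspaces.

**Lemma 3.2.** *Let $C$ be a closed convex subset of $X$ and $x\in C$.*

(a) *If $N$ is a closed convex neighborhood of $x$ and $x$ is a splitting point of $C\cap N$, then $x$ is a splitting point of $C$.*

(b) *If $X$ is not reflexive and $x$ is a splitting point of $C$, then $x\notin\operatorname{int}C$.*

(c) *Suppose that $C=\overline{A+R}$, where $A$ is bounded, closed and convex and $R$ is convex. If $x$ is a splitting point of $C$ and $x^*\in X^*$ attains its supremum on $C$ at $x$, then $x^*$ attains its supremum on $A$.*

**Proof.** (a) Let $(A_n)$ satisfy (3.1). For $a,a'\in A_n$, choose $c\in C$ with $\|c-(x+a-a')\|\le2\delta_n$. Since $\|c-x\|\le\operatorname{diam}A_1+2\delta_1$, there is $\lambda\in(0,1]$, independent of $n$, $a$ and $a'$, such that $x+\lambda(c-x)\in C\cap N$. So the sets $\lambda A_n$ satisfy (3.1) for $C\cap N$, and therefore have a common point.

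(b) By Šmulian's characterization of reflexivity, $B_X$ contains a decreasing sequence of nonempty closed convex sets with empty intersection. If $x$ were interior, a small multiple of this sequence would satisfy (3.1) with $\delta_n=0$.

(c) The sets $A_n:=\{a\in A:d_R(x-a)\le1/n\}$ are nonempty, bounded, closed, convex and decreasing. If $a,a'\in A_n$, then

$$d_C\big(a+(x-a')\big)\le d_R(x-a')\le1/n.$$

So there exists $a\in\bigcap_nA_n$, and $x-a\in\overline R$. For every $b\in A$, we have $b+x-a\in C$, and hence $\langle b,x^*\rangle\le\langle a,x^*\rangle$. □

**Theorem 3.3.** *Let $X$ have the splitting property, and let $C_1,C_2,\dots$ be nonempty bounded closed convex subsets of $X$. Then the functionals that attain their supremum on every $C_k$ are dense in $X^*$.*

**Proof.** We may suppose that $X$ is not reflexive and, after scaling each set, that $C_k\subset2^{-k}B_X$. The functionals in question form a cone. So it suffices to find one within $\varepsilon$ of $x_0^*$, where $\|x_0^*\|=1$ and $0<\varepsilon<1$. Put

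$$S:=\Big\{\sum_kc_k:c_k\in C_k\Big\},\qquad K:=\{u:\langle u,x_0^*\rangle+\varepsilon\|u\|\le0\},\qquad D:=\overline{S+K}.$$

The Bishop–Phelps cone $K$ has nonempty interior, and so does the closed convex set $D$.

Let $\beta:=\sup_Sx_0^*=\sup_Dx_0^*$. If $s\in S$, $u\in K$ and $\langle s+u,x_0^*\rangle>\beta-2$, then $\|u\|<2/\varepsilon$. Hence $D\cap\{x_0^*\ge\beta-1\}$ is bounded. It therefore has a splitting point $x$ with $\langle x,x_0^*\rangle>\beta-1$. By Lemma 3.2(a) and (b), $x$ is a splitting point of $D$ and lies on its boundary. Thus some $x^*\ne0$ attains its supremum on $D$ at $x$.

For each $k$, we have $D=\overline{C_k+R_k}$, where $R_k:=K+\sum_{i\ne k}C_i$. By Lemma 3.2(c), $x^*$ attains its supremum on $C_k$.

It remains to locate $x^*$. Being bounded above on $D$, it is nonpositive on $K$. The set $x_0^*+\varepsilon B_{X^*}$ is convex and weak* compact, and does not contain $0$. So the cone that it generates is weak* closed, and the polar of that cone is $K$. By the bipolar theorem, a positive multiple of $x^*$ belongs to $x_0^*+\varepsilon B_{X^*}$. □

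**Corollary 3.4.** *Let $E\times\mathbb R$ have the splitting property, and let $\mathcal F\subset\Gamma(E)$ be countable. Then there is a dense set of $q^*\in E^*$ such that $f-q^*$ attains its minimum for every $f\in\mathcal F$ with $q^*\in\Omega_f$.*

**Proof.** Apply Theorem 3.3 to the nonempty sets among

$$C_{f,n}:=\{(x,t):\|x\|\le n,\ f(x)\le t\le n\}\qquad(f\in\mathcal F,\ n\ge1).$$

They are bounded because each $f$ has a continuous affine minorant. Normalizing the functionals that have a negative last coordinate, we obtain a dense set of $q^*$ for which $(q^*,-1)$ attains its supremum on each of these sets.

If $q^*\in\Omega_f$, then $M_1(f,q^*)$ is bounded and $f$ is bounded above on it. So, for large $n$, $C_{f,n}$ contains the graph of $f$ over $M_1(f,q^*)$. The supremum of $(q^*,-1)$ on $C_{f,n}$ is then $f^*(q^*)$, and a point where it is attained gives a minimizer of $f-q^*$. □

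## 4. Spaces with the splitting property

**Notation 4.1.** A Banach space has the *convex point of continuity property* (CPCP) if every nonempty bounded convex subset has nonempty relatively weakly open subsets of arbitrarily small diameter. This is implied by the Radon–Nikodým property.

A Banach lattice is *order continuous* if every net decreasing to $0$ converges to $0$ in norm. Every Banach lattice without a copy of $c_0$ is order continuous [11, Sections 1.a and 1.c].

A Banach space $X$ is *L-embedded* if $X^{**}=X\oplus X_s$ for a subspace $X_s$ such that $\|x+s\|=\|x\|+\|s\|$ for all $x\in X$ and $s\in X_s$. Examples are the spaces $L_1(\mu)$ and the preduals of von Neumann algebras [9, Chapter IV].

**Lemma 4.2.** *Let $\tau$ be a vector topology on a Banach space $X$, lying between the weak and norm topologies. Suppose that:*

(i) *if $C$ is bounded, closed and convex, $U$ is a $\tau$-open set meeting $C$, and $\varepsilon>0$, then some $\tau$-open $V\subset U$ meets $C$ and has $\operatorname{diam}(V\cap C)\le\varepsilon$;*

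(ii) *for every decreasing sequence $(A_n)$ of nonempty bounded closed convex sets, there is a $\tau$-Cauchy net that is eventually in each $A_n$.*

*Then $X$ has the splitting property.*

**Proof.** Let $U_0$ be an open half-space meeting the bounded closed convex set $C$. By (i) and the regularity of $\tau$, there are $\tau$-open sets $U_n$ meeting $C$ such that

$$\overline{U_n}^{\,\tau}\subset U_{n-1}\qquad\text{and}\qquad\operatorname{diam}(U_n\cap C)\le1/n.$$

By completeness, there exists $x\in C\cap\bigcap_{n\geq0}U_n$. Every net in $C$ that converges to $x$ in $\tau$ converges in norm.

Let $(A_n)$ satisfy (3.1), and let $(a_i)$ be as in (ii). Choose $c_{ij}\in C$ with $\|c_{ij}-(x+a_i-a_j)\|\to0$. Then $c_{ij}\to x$ in $\tau$, and hence in norm. So $(a_i)$ is Cauchy in norm, and its limit lies in every $A_n$. □

**Lemma 4.3.** *A space with the CPCP has the splitting property.*

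**Proof.** Let $\tau$ be the weak topology. In (i), we may shrink $U$ to a convex set and apply the CPCP to $U\cap C$. For (ii), choose $a_n\in A_n$ and take a weakly Cauchy subnet. □

In a lattice, we add the unbounded norm topology (see [6]), an abstract form of convergence in measure.

**Lemma 4.4.** *Let $X$ be a closed subspace of an order continuous Banach lattice $Z$. If $X$ contains no copy of $c_0$, then $X$ has the splitting property.*

**Proof.** For $u\in Z_+$, put $\rho_u(x):=\big\||x|\wedge u\big\|$. This function is subadditive, is bounded by the norm, and satisfies $\rho_u(\lambda x)\le\rho_u(x)$ for $|\lambda|\le1$. Let $\tau$ be the vector topology on $X$ generated by the $\rho_u$ and the weak topology. We verify the conditions of Lemma 4.2.

Suppose that (i) fails, and put $A:=U\cap C$. Then every nonempty relatively $\tau$-open subset of $A$ has diameter greater than $\varepsilon$. Starting from $x_0\in A$ and $s_0:=0$, we can therefore choose $x_n\in A$ so that $d_n:=x_n-x_{n-1}$ and $s_n:=|d_1|+\dots+|d_n|$ satisfy

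$$\|d_n\|>\varepsilon/2\qquad\text{and}\qquad\big\||d_n|\wedge s_{n-1}\big\|<2^{-n}.$$

In any vector lattice, $|a+b|\ge|a|+|b|-2(|a|\wedge|b|)$. Since $|x_{n-1}-x_0|\le s_{n-1}$, it follows that

$$|x_n-x_0|\ge|x_{n-1}-x_0|+|d_n|-2(|d_n|\wedge s_{n-1}).$$

Summing gives

$$s_n\le|x_n-x_0|+2\sum_{i=1}^n\big(|d_i|\wedge s_{i-1}\big).$$

Consequently $\|\sum_{i\le n}\pm d_i\|\le\|s_n\|\le\operatorname{diam}A+2$ for all $n$ and all signs. So $\sum d_n$ is a divergent, weakly unconditionally Cauchy series in $X$. By the Bessaga–Pełczyński theorem [1], $X$ contains a copy of $c_0$. This contradiction proves (i).

For (ii), choose $a_n\in A_n$. Let $Z_0$ be the band generated by $\sum2^{-n}|a_n|$, and let $P$ be the band projection onto it. We may suppose that $Z_0\ne\{0\}$. An order continuous Banach lattice with a weak unit can be identified with an ideal of $L_1(\mu)$, with continuous inclusion, for some probability measure $\mu$ [11, Theorem 1.b.14]. We identify $Z_0$ in this way.

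By Komlós's theorem [10], a bounded sequence in $L_1(\mu)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Passing to such a subsequence, we still have $a_n\in A_n$, and

$$b_n:=\frac{a_{n+1}+\dots+a_{2n}}n\in A_n$$

converges almost everywhere. Let $u\in Z_+$ and $n_j,m_j\to\infty$. The functions

$$|b_{n_j}-b_{m_j}|\wedge u=|b_{n_j}-b_{m_j}|\wedge Pu$$

are dominated by $Pu$ and tend to $0$ almost everywhere. By order continuity, they tend to $0$ in norm. Thus $(b_n)$ is Cauchy for every $\rho_u$, and any weakly Cauchy subnet of it satisfies (ii). □

**Lemma 4.5.** *An L-embedded space $X$ has the splitting property.*

**Proof.** Let the half-space $\{x^*>\alpha\}$ meet the bounded closed convex set $C$. Put $\Phi:=\|\cdot\|+Nx^*$, where $N>0$ is so large that every point of $C$ with $\Phi\ge\sup_C\Phi-1$ lies in this half-space. Ekeland's variational principle gives such a point $x$ with

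$$\Phi(y)\le\Phi(x)+\tfrac12\|y-x\|\qquad(y\in C).$$

Since $\Phi$ is Lipschitz, there is a constant $\Lambda$ such that

$$\|x+u\|+N\langle u,x^*\rangle\le\|x\|+\tfrac12\|u\|+\Lambda\,d_C(x+u)\qquad(u\in X).\tag{4.1}$$

Let $(A_n)$ satisfy (3.1). The weak* closures of the $A_n$ in $X^{**}$ have a common point. After translating all the $A_n$ by one element of $X$, we may suppose that this point is $s\in X_s$. We shall show that $s=0$. Since the $A_n$ are weakly closed, it will follow that $0\in\bigcap_nA_n$.

Fix $n$ and $\varepsilon>0$, and put $A':=\{a\in A_n:\|a\|<\|s\|+\varepsilon\}$. Then $s$ is in the weak* closure of $A'$. Otherwise, for some convex weak* open neighborhood $W$ of $s$, the convex set $A_n\cap W$ would miss the open ball of radius $\|s\|+\varepsilon$. Some functional of norm one would then be at least $\|s\|+\varepsilon$ on $A_n\cap W$, and so at $s$, which is impossible.

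For $a,a'\in A'$, (4.1) gives

$$\|x+a-a'\|+N\langle a-a',x^*\rangle\le\|x\|+\|s\|+\varepsilon+\Lambda\delta_n.$$

Let $a'\to s$ weak*. The norm of $X^{**}$ is weak* lower semicontinuous, and $\|x+a-s\|=\|x+a\|+\|s\|$. Hence

$$\|x+a\|+N\big(\langle a,x^*\rangle-s(x^*)\big)\le\|x\|+\varepsilon+\Lambda\delta_n.$$

Now let $a\to s$ weak*. We obtain $\|x\|+\|s\|\le\|x\|+\varepsilon+\Lambda\delta_n$. As $n$ and $\varepsilon$ were arbitrary, $s=0$. □

**Theorem 4.6.** *If $E$ is isomorphic to a space in one of the classes* (A)–(C), *then $E$ and $E\times\mathbb R$ have the splitting property.*

**Proof.** By Lemmas 4.3–4.5, it suffices to check that each class is stable, up to isomorphism, under taking the product with $\mathbb R$.

For (A), intersect a bounded convex subset of $E\times\mathbb R$ with a thin open slab $E\times(t,t+\varepsilon)$ that meets it, and apply the CPCP to the projection of the intersection on $E$. For (B), $Z\times\mathbb R$ is an order continuous lattice, and every closed hyperplane of $c_0$ contains a copy of $c_0$. For (C), $Z\oplus_1\mathbb R$ is L-embedded whenever $Z$ is. □

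## 5. Dual results related to the least slope

**Theorem 5.1.** *Let $E$ be isomorphic to a space in one of the classes* (A)–(C).

(a) *Given countably many nonempty bounded closed convex subsets of $E$, the functionals that attain their supremum on all of them are dense in $E^*$.*

(b) *Let $\mathcal G,\mathcal H\subset\Gamma(E)$ be countable. There is a dense set $Q\subset E^*$ with the following properties. If $g\in\mathcal G$ and $q^*\in Q\cap\Omega_g$, then $M_0(g,q^*)\neq\emptyset$. Moreover, for all $h\in\mathcal H$ and all rational $r$,*

$$M_\eta(g,q^*)\cap\{h\le r+\eta\}\ne\emptyset\ \text{ for all }\eta>0\quad\Longrightarrow\quad M_0(g,q^*)\cap\{h\le r\}\ne\emptyset.\tag{5.1}$$

*In particular,*

$$\inf_{M_0(g,q^*)}h=\lim_{\eta\to0+}\ \inf_{M_\eta(g,q^*)}h.\tag{5.2}$$

**Proof.** Part (a) follows from Theorems 4.6 and 3.3.

For (b), let $\mathcal F$ consist of the members of $\mathcal G$ and of those functions $g+(h-r)\vee0$, with $g\in\mathcal G$, $h\in\mathcal H$ and $r$ rational, that are proper. Let $Q$ be the dense set supplied by Theorem 4.6 and Corollary 3.4. The first assertion is then immediate.

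Suppose that the hypothesis of (5.1) holds, and put $f:=g+\big((h-r)\vee0\big)$. Then $f$ is proper and $f^*(q^*)\ge g^*(q^*)-2\eta$ for every $\eta>0$. Also $f^*\le g^*$. Hence $f^*(q^*)=g^*(q^*)$ and $q^*\in\Omega_f$. So $f-q^*$ has a minimizer $x$, and

$$\big[g(x)+g^*(q^*)-\langle x,q^*\rangle\big]+\big[(h(x)-r)\vee0\big]=0.$$

Both brackets are nonnegative, so both vanish. This proves (5.1).

In (5.2), "$\ge$" is clear. For "$\le$", apply (5.1) to each rational $r$ greater than the right side. □

**Corollary 5.2.** *Let $E$ be isomorphic to a space in one of the classes* (A)–(C). *Let $g\in\Gamma(E)$, and let $V$ be a separable subspace of $E^*$. Then there is a dense set of $q^*\in\Omega_g$ at which* (1.1) *holds and* (1.2) *holds for all $v^*\in V$.*

**Proof.** Let $\mathcal H$ consist of the norm of $E$ and the negatives of a dense sequence in $V$. Lemma 2.2 and (5.2) give (1.1), and give (1.2) for the members of that sequence. Both sides of (1.2) are Lipschitz in $v^*$, because $\emptyset\ne M_0(g,q^*)\subset M_1(g,q^*)$ and the latter set is bounded. So (1.2) holds throughout $V$. □

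A nonempty closed set is *antiproximinal* if no point outside it has a nearest point in it.

**Corollary 5.3.** *If $E$ is isomorphic to a space in one of the classes* (A)–(C), *then $E$ has no bounded closed convex antiproximinal subset.*

**Proof.** Let $C$ be nonempty, bounded, closed and convex. By Theorem 5.1(a), some $x^*$ of norm one attains its supremum on $C$ at a point $c$, and on $B_E$ at a point $b$. For $y\in C$,

$$\|c+b-y\|\ge\langle c+b-y,x^*\rangle\ge1=\|b\|.$$

So $c+b\notin C$, and $c$ is a nearest point to $c+b$ in $C$. □

**Remark 5.4.** Theorem 5.1 of [15] characterizes when convex functions $f_i-x_i^*$ have a common $\eta$-minimizer that satisfies, to within $\eta$, finitely many convex and linear constraints, for every $\eta>0$. Suppose that $E$ is as above and the $f_i$ are lower semicontinuous. Fix all the data except $x_1^*$, and let $h$ be the maximum of the errors in the conditions not involving $f_1$. Then (5.1), with $g=f_1$ and $r=0$, shows that for a dense set of $x_1^*\in\Omega_{f_1}$, solvability for all $\eta>0$ implies solvability for $\eta=0$.

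## 6. Converse results

Our first example uses a strictly convex function that acquires flat directions in the bidual. This device goes back to Morris [12].

**Theorem 6.1.** *Suppose that $E$ contains a copy of $c_0$. Then there are an equivalent norm on $E$, a function $g\in\Gamma(E)$ with bounded domain, and $v^*\in E^*$, such that* (1.1) *and* (1.2) *both fail at every $q^*\in E^*$. If the copy is isometric, no renorming is needed.*

**Proof.** Let $X:=c_0(\mathbb N\times\mathbb N)$. An equivalent norm on a closed subspace extends to an equivalent norm on the whole space. So we may suppose that $\mathbb R\oplus_\infty X$, which is isometric to $c_0$, is a subspace of $E$. For $x\in X$, put

$$k(x):=\sum_{i,j\ge1}2^{-i-j}(x_{i,j}-x_{i,j+1})^2,\qquad\ell(x):=\sum_{i\ge1}2^{-i}x_{i,1},\qquad Jx:=(2+\ell(x),x).$$

If $k(x)=0$, then every row of $x$ is constant, and so $x=0$. Thus the continuous quadratic form $k$ is strictly convex.

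Define $g(Jx):=k(x)$ for $x\in B_X$, and $g:=\infty$ off $J(B_X)$. Then $g\in\Gamma(E)$. Let $v^*\in E^*$ extend the first coordinate functional of $\mathbb R\oplus_\infty X$. We have

$$\|Jx\|=\langle Jx,v^*\rangle=2+\ell(x)\qquad(x\in B_X).$$

Let $q^*\in E^*$. If $M_0(g,q^*)=\emptyset$, both formulas fail because their left sides are finite. Otherwise, strict convexity gives $M_0(g,q^*)=\{Jx\}$ for some $x\in B_X$. Write $q^*\circ J$ as a constant plus $y^*\in\ell_1(\mathbb N\times\mathbb N)$, so that $x$ minimizes $k-y^*$ on $B_X$.

Choose $i$ such that $|x_{i,j}|\le\frac12$ for all $j$, and put $u_n:=\frac12\sum_{j\le n}e_{i,j}$, where the $e_{i,j}$ are the unit vectors. Then $x\pm u_n\in B_X$. Adding $\pm u_n$ changes only the term of $k$ with index $(i,n)$, so $k(x\pm u_n)\to k(x)$. The sequence $\langle u_n,y^*\rangle$ converges, and the minimality of $x$ forces its limit to be $0$.

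Hence both sequences $J(x\pm u_n)$ are minimizing for $g-q^*$. Since $\ell(u_n)=2^{-i-1}$, Lemma 2.2 gives

$$L^*(q^*)\le\|Jx\|-2^{-i-1}\qquad\text{and}\qquad\mathrm d^+g^*(q^*)(v^*)\ge\langle Jx,v^*\rangle+2^{-i-1}.\qquad\square$$

**Corollary 6.2.** *Let $E$ be isomorphic to a Banach lattice, or to a closed subspace of an order continuous Banach lattice. Then the following are equivalent:*

(a) *$E$ contains no copy of $c_0$.*

(b) *If $g_1,g_2,\dots\in\Gamma(E)$ have bounded domains, then the intersection of the ranges of the $\partial g_k$ is dense in $E^*$.*

(c) *For every equivalent norm and every $g\in\Gamma(E)$,* (1.1) *holds on a dense subset of $\Omega_g$.*

(d) *For every equivalent norm and every $g\in\Gamma(E)$ with bounded domain,* (1.1) *holds at some point.*

**Proof.** Under (a), $E$ is isomorphic to a space of class (B). So (b) and (c) follow from Theorem 5.1 and Corollary 5.2. Clearly (c) implies (d). So does (b): when $\operatorname{dom}g$ is bounded, all the functions used in the proof of Theorem 5.1(b) have bounded domains, and (b) can replace Corollary 3.4 there. Finally, (d) implies (a) by Theorem 6.1. □

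In the original least slope formula, the infimum is a minimum. For the dual of that stronger statement, there is a characterization among all Banach spaces.

**Theorem 6.3.** *For any nonzero Banach space $E$, the following are equivalent:*

(a) *$E$ has the Radon–Nikodým property.*

(b) *For every equivalent norm and every $g\in\Gamma(E)$,* (1.1) *holds with the infimum attained on a dense subset of $\Omega_g$.*

(c) *For every equivalent norm and every $g\in\Gamma(E)$ with bounded domain,* (1.1) *holds with the infimum attained at some point.*

**Proof.** ((a)$\Longrightarrow$(b)) We use Stegall's variational principle in its coercive form ([16], [13, Section 5]). It says that, under (a), a proper lower semicontinuous function bounded below by $r\|\cdot\|-c$, with $r>0$, has arbitrarily small linear perturbations all of whose minimizing sequences converge to one point. By (2.1), there is therefore a dense set of $q^*\in\Omega_g$ for which the sets $M_\eta(g,q^*)$ shrink in norm to a point $x\in M_0(g,q^*)$. Lemma 2.2 gives $L^*(q^*)=\|x\|$.

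((b)$\Longrightarrow$(c)) This is clear.

((c)$\Longrightarrow$(a)) Suppose that (a) fails. Write $E=H\times\mathbb R$, where $H$ is a closed hyperplane, and use the norm $\|x\|\vee|t|$. Since $H$ also fails the Radon–Nikodým property, there is an operator $T:L_1[0,1]\to H$ of norm one that has no Bochner density [7].

Let $X$ be the closure of the range of $T$. As $X$ is separable, there are $y_n^*\in B_{X^*}$ such that $jx:=(\langle x,y_n^*\rangle)_n$ defines an isometry of $X$ into $\ell_\infty$. Choose Borel representatives $\omega_n:[0,1]\to[-1,1]$ of $T^*y_n^*$, and put $\omega(t):=(\omega_n(t))_n$.

Each function $t\mapsto\|\omega(t)-jx\|$ is Borel. Hence $G:=\{t:\omega(t)\in jX\}$ is Borel, and $j^{-1}\omega$ is strongly measurable on $G$. If $G$ had full measure, then $j^{-1}\omega$ would be a Bochner density for $T$. So, by Lusin's theorem, there is a compact set $K\subset[0,1]\setminus G$ of positive measure on which every $\omega_n$ is continuous.

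Let $P$ be the set of probability densities that vanish off $K$. Put

$$Uf:=\Big(Tf,\int_0^1(1+t)f(t)\,dt\Big),\qquad C:=\overline{U(P)},$$

and let $g$ be the indicator function of $C$. On $C$, the norm equals the second coordinate.

Let $q^*\in E^*$ and $z=(x,1+m)\in M_0(g,q^*)$. We shall show that $L^*(q^*)<\|z\|$, which contradicts (c). Choose $f_i\in P$ with $Uf_i\to z$. Passing to a subsequence, we may suppose that $f_i\,dt$ converges weak* to a probability measure $\mu$ on $K$. Then

$$\int t\,d\mu=m\qquad\text{and}\qquad\int\omega_n\,d\mu=\langle x,y_n^*\rangle\quad(n\ge1).$$

If $\mu$ were a point mass, we would have $m\in K$ and $\omega(m)=jx$, contrary to the choice of $K$. Hence $\mu([0,s))>0$ for some $s<m$, and $\lambda_i:=\int_0^sf_i\,dt$ is bounded away from $0$ for large $i$. For such $i$, put $\tilde f_i:=\lambda_i^{-1}f_i1_{[0,s)}\in P$.

The linear functional

$$\Delta(f):=g^*(q^*)\int_0^1f\,dt-\langle Uf,q^*\rangle$$

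is nonnegative on the nonnegative functions that vanish off $K$. Therefore $0\le\Delta(\tilde f_i)\le\Delta(f_i)/\lambda_i\to0$, and $(U\tilde f_i)$ is a minimizing sequence for $g-q^*$. Since $\|U\tilde f_i\|\le1+s$, Lemma 2.2 gives $L^*(q^*)\le1+s<\|z\|$. □

**Remark 6.4.** The gap between Corollary 5.2 and Theorem 6.3 is visible in $L_1[0,1]$ with its usual norm. Let $g$ be the indicator function of

$$\{(1+t)f: f\text{ is a probability density}\}.$$

By Corollary 5.2, (1.1) holds on a dense subset of $L_\infty[0,1]$. Yet the infimum is never attained. Indeed, if $(1+t)f$ minimizes $g-q^*$, then restricting $f$ to the left of its median and normalizing gives a minimizer of smaller norm.

**Remark 6.5.** We have not characterized the dense validity of (1.1) among all Banach spaces. For it to hold for every $g$ and every equivalent norm, the splitting property of $E\times\mathbb R$ is sufficient, and the absence of $c_0$ is necessary. Does every Banach space without a copy of $c_0$ have the splitting property?

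## References

[1] C. Bessaga, A. Pełczyński: On bases and unconditional convergence of series in Banach spaces, Studia Math. 17 (1958), 151–164.

[2] E. Bishop, R. R. Phelps: The support functionals of a convex set, Proc. Sympos. Pure Math. 7, Amer. Math. Soc. (1963), 27–35.

[3] J. M. Borwein, M. Jiménez-Sevilla, J. P. Moreno: Antiproximinal norms in Banach spaces, J. Approx. Theory 114 (2002), 57–69.

[4] R. D. Bourgin: Geometric Aspects of Convex Sets with the Radon–Nikodým Property, Lecture Notes in Math. 993, Springer, 1983.

[5] S. Cobzaş: Antiproximinal sets in Banach spaces, Acta Univ. Carolin. Math. Phys. 40 (1999), 43–52.

[6] Y. Deng, M. O'Brien, V. G. Troitsky: Unbounded norm convergence in Banach lattices, Positivity 21 (2017), 963–974.

[7] J. Diestel, J. J. Uhl: Vector Measures, Math. Surveys 15, Amer. Math. Soc., 1977.

[8] M. Edelstein, A. C. Thompson: Some results on nearest points and support properties of convex sets in $c_0$, Pacific J. Math. 40 (1972), 553–560.

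[9] P. Harmand, D. Werner, W. Werner: M-Ideals in Banach Spaces and Banach Algebras, Lecture Notes in Math. 1547, Springer, 1993.

[10] J. Komlós: A generalization of a problem of Steinhaus, Acta Math. Acad. Sci. Hungar. 18 (1967), 217–229.

[11] J. Lindenstrauss, L. Tzafriri: Classical Banach Spaces II, Springer, 1979.

[12] P. Morris: Disappearance of extreme points, Proc. Amer. Math. Soc. 88 (1983), 244–246.

[13] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, 1993.

[14] S. Simons: The least slope of a convex function and the maximal monotonicity of its subdifferential, J. Optim. Theory Appl. 71 (1991), 127–136.

[15] S. Simons: Simultaneous almost minimization of convex functions and duals of results related to maximal monotonicity, J. Convex Anal. 2 (1995), 359–373.

[16] C. Stegall: Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978), 171–176.
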